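# On the asymptotic optimality of rank-based cross-validation for the Bernstein estimator of the copula density

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G07; secondary 62G20, 62H05

**Keywords:** Asymptotic optimality; Bernstein estimator; Copula density; Cross-validation; Ranks

**Abstract.** We select the order of the Bernstein estimator of a copula density by least squares cross-validation computed from the ranks. The loss is the integrated squared error with weight $\prod_j\{u_j(1-u_j)\}^\gamma$. Let $0<\gamma<1$ and take any copula density, in any dimension, that is not constant and makes this loss finite. We prove that the loss at the selected order, divided by the smallest loss over all orders up to the sample size $n$, tends to one in probability. The continuous marginals are unknown, and no smoothness or boundedness is assumed. For $\gamma=0$ the result holds if the density is in $L^p$ for some $p>2$. For Clayton copulas the unweighted criterion fails and selects an order $n^{1-o(1)}$. For nonconstant bivariate densities that are twice continuously differentiable on the closed square, we also obtain asymptotic normality at the selected order.

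## 1. Introduction

The Bernstein estimator of a copula density [14,4,3] cannot be used until its order $m$ has been chosen. Janssen, Swanepoel and Veraverbeke [10] proved that it is asymptotically normal when the marginals are unknown, and they derived the optimal order. That order involves the density and its first two derivatives, so it cannot be computed from the data. The question considered here is whether the ranks alone can find an order that performs as well as the best one.

For directly observed data the classical answer is least squares cross-validation [13,5]. Its optimality was established by Hall [9] and Stone [16]; see [11] for more general linear estimators. Stone's theorem, for kernel estimators, requires only that the density and its marginals are bounded. Cross-validation is also applied to ranks in copula estimation [8,17], but we know of no optimality theorem in that setting. The rank-based wavelet estimators in [1] adapt to the rate of convergence, up to logarithms, under smoothness assumptions.

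We need some definitions. Let $X_1,\dots,X_n$ be independent copies of a random vector of dimension $d\ge2$ with continuous marginals $F_1,\dots,F_d$, copula $C$ and copula density $c$. The vectors $U_i=(F_1(X_{i1}),\dots,F_d(X_{id}))$ are not observed. With $R_{ij}$ the rank of $X_{ij}$ in the $j$th component sample, the pseudo-observations are
$$\hat U_{ij}=\pi_n(R_{ij}).$$
Here $\pi_n(r)\in[(r-1)/n,r/n)$ are any nonrandom scores, for example $r/(n+1)$. For $x\in[0,1)^d$ put
$$P_{m,k}(t)=\binom mk t^k(1-t)^{m-k},\qquad k_m(t,s)=mP_{m-1,\lfloor ms\rfloor}(t),\qquad K_m(u,x)=\prod_{j=1}^dk_m(u_j,x_j).$$
The kernel $K_m$ is a probability density in each argument. The Bernstein estimator is
$$c_{m,n}(u)=\frac1n\sum_{i=1}^nK_m(u,\hat U_i).\tag{1}$$
For $\pi_n(r)=(r-1)/n$, summation by parts shows that this is exactly the estimator of [10]. For $m=n$ it is the density of the empirical beta copula [15]. We write $K_mf(u)=\int K_m(u,x)f(x)\,dx$ and $b_m=K_mc$.

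Fix $0\le\gamma<1$, and let
$$w(u)=\prod_{j=1}^d\{u_j(1-u_j)\}^\gamma,\qquad \|f\|^2=\int f^2w,\qquad \mathrm{ISE}(m)=\|c_{m,n}-c\|^2 .$$
The selected order $\hat m$ is the smallest minimizer over $1\le m\le n$ of
$$\mathrm{CV}(m)=\|c_{m,n}\|^2-\frac{2}{n(n-1)}\sum_{i\ne l}K_m(\hat U_i,\hat U_l)\,w(\hat U_i).\tag{2}$$

We prove an analogue of Stone's theorem for $\hat m$, with convergence in probability. If $\gamma>0$, it requires only that $\|c\|<\infty$ and that $C$ is not the independence copula. If $\gamma=0$, we assume in addition that $c\in L^p$ for some $p>2$. Allowing unbounded densities matters, since most standard copula families have them.

The usual way to remove the ranks is Stute's representation [18]. As used in [10], it needs second derivatives of $C$ and $m=o(n^{1/2})$, and neither is available here. Our argument uses instead that ranking acts on each coordinate separately, so that it turns a product kernel into another product kernel. At resolution $1/h$, product kernels are mixtures of kernels with $O(h)$ parameters, whereas the sample is spread over $h^d$ boxes. The sampling error can therefore be controlled for all product kernels at once, including those that depend on the data.

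Section 2 contains the optimality theorem and its proof. Section 3 recovers the integrated version of the optimal order of [10], proves asymptotic normality at $\hat m$, and shows the need for the weight in the Clayton family. The lemmas are proved in the Appendix.

## 2. Asymptotic optimality of the cross-validated Bernstein estimator

Let $\sigma^2(u)=c(u)\prod_j\{4\pi u_j(1-u_j)\}^{-1/2}$ be the asymptotic variance found in [10], and define
$$B(m)=\|b_m-c\|^2,\qquad V=\int\sigma^2w,\qquad \mathcal R_n(m)=B(m)+V\,\frac{m^{d/2}}n .$$

**Theorem.** *Let $d\ge2$ and $0\le\gamma<1$. Assume*

(1) *$\|c\|<\infty$ and, if $\gamma=0$, $\int c^p<\infty$ for some $p>2$.*

(2) *$C$ is not the independence copula.*

*Then $0<V<\infty$ and, as $n\to\infty$,*
$$\max_{1\le m\le n}\left|\frac{\mathrm{ISE}(m)}{\mathcal R_n(m)}-1\right|\xrightarrow{P}0\tag{3}$$
*and*
$$\frac{\mathrm{ISE}(\hat m)}{\min_{1\le m\le n}\mathrm{ISE}(m)}\xrightarrow{P}1.\tag{4}$$

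**Remark 1.** For $\gamma>0$ neither condition can be weakened. If $\|c\|=\infty$, every loss is infinite. Under independence, $c_{1,n}=c$ and the denominator in (4) is zero.

**Remark 2.** The bivariate Gaussian, Student, Clayton and Gumbel densities are $O(\{u(1-u)v(1-v)\}^{-1/2})$; see [12]. They therefore satisfy condition (1) for every $0<\gamma<1$. A convenient choice is $\gamma=1/2$, for which $V=(4\pi)^{-d/2}$ whatever the copula.

**Proof.** We write $\lesssim$ for an inequality up to a constant that depends only on $d,\gamma,c$ and fixed exponents, and $\asymp$ for a two-sided bound. The letters $a$ and $\kappa$ denote a small and a large positive constant of this kind, and may change from line to line. Put $L=\log n$. A function $f$ is identified with the measure $f(x)\,dx$, and $C$ with its measure.

*Step 1. Boxes and product kernels.* Let $h$ range over the powers of two in $[1,2\sqrt n]$. Let $h(m)$ be the smallest such $h$ with $h^2\ge m$, so that $m\asymp h(m)^2$.

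Cut $[0,1)$ at the points $\sin^2\{\pi i/(2h)\}$ into intervals $I_1,\dots,I_h$. These partitions are nested and follow the local scale of Ditzian and Totik [7]. Intervals are closed on the left and open on the right, and rectangles are products of such intervals. Put
$$i^*=\min(i,h+1-i),\qquad w_1(t)=\{t(1-t)\}^\gamma,\qquad \rho_i=|I_i|^{-2}\int_{I_i}w_1 .$$
For intervals $J\subset I_i$, direct calculation gives
$$|I_i|\asymp\frac{i^*}{h^2},\quad \rho_i\asymp h\Big(\frac{i^*}h\Big)^{2\gamma-1},\quad \sup_{I_i}w_1\lesssim\rho_i|I_i|,\quad \int_J\frac1{w_1}\lesssim\frac1{\rho_i}\Big(\frac{|J|}{|I_i|}\Big)^{1-\gamma}.\tag{5}$$
In particular, replacing $i$ by $i'$ changes $i^*$, $|I_i|$ and $\rho_i$ by factors $\lesssim1+|i-i'|$. For $s$ and $t$ in the closures of $I_i$ and $I_{i'}$ we also have
$$|i-i'|\lesssim1+|s-t|/|I_i|.\tag{6}$$

A *box* is a set $Q=\prod_jI_{i_j}$. We write $\rho_Q=\prod_j\rho_{i_j}$, $W_Q=\int_Qw$ and $p_Q=C(Q)$. For two boxes $Q,Q'$, $|i-i'|$ is the $\ell^1$ distance between their indices.

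Let $\psi(x)=\prod_j\{x_j(1-x_j)\}^{\min(\gamma-1/2,0)}$. Condition (1) implies $\int\psi^{1+\delta}dC<\infty$ for some $0<\delta\le1$. For $\gamma>0$ this follows from the Cauchy–Schwarz inequality, since $\psi^{2+2\delta}/w$ is integrable for small $\delta$. For $\gamma=0$ it follows from Hölder's inequality. Hence $0<V<\infty$.

Let $\mu_n$ be the empirical measure of the $U_i$, and put $\theta=\delta/(1+\delta)$. By (5), Hölder's inequality and the law of large numbers,
$$\rho_Q\lesssim h^d\psi(x)\quad(x\in Q),\qquad \int_F\psi\,d\nu\lesssim\nu(F)^\theta\quad\text{for all Borel sets }F.\tag{7}$$
The second bound holds for $\nu=C$ and, with probability tending to one, for $\nu=\mu_n$.

For a signed measure $\alpha$, let $|\alpha|_Q$ be the supremum of $|\alpha(S)|$ over rectangles $S\subset Q$, and put
$$\|\alpha\|_h^2=\sum_Q\rho_Q|\alpha|_Q^2 .$$
Call a function $t$ on $[0,1)^2$ *admissible* if, on each $I_i\times I_{i'}$,
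$$t(x,y)=\int 1_J(x)1_{J'}(y)\,\lambda_{ii'}(dJ,dJ'),$$
where $\lambda_{ii'}$ is a signed measure on pairs of intervals $J\subset I_i$, $J'\subset I_{i'}$ with total variation at most $(\rho_i\rho_{i'})^{1/2}(1+|i-i'|)^{-2}$.

Let $\mathcal T_h$ be the class of products $T(x,y)=\prod_jt_j(x_j,y_j)$ of admissible functions. It is closed under exchange of $x$ and $y$. Write $T(\alpha,\beta)=\iint T(x,y)\,\alpha(dx)\beta(dy)$. The Cauchy–Schwarz inequality and (5) give
$$|T(\alpha,\beta)|\lesssim\|\alpha\|_h\|\beta\|_h,\qquad \rho_Q\Big(\int_Q|f|\Big)^2\lesssim\|f1_Q\|^2,\qquad\|f\|_h\lesssim\|f\|.\tag{8}$$
By Lemma 1, the two kernels
$$A_m(x,y)=w(x)K_m(x,y),\qquad G_m(x,y)=\int K_m(u,x)K_m(u,y)w(u)\,du$$
belong to $\kappa\mathcal T_{h(m)}$.

*Step 2. The effect of the ranks.* Let $F_{nj}$ be the empirical distribution function of $U_{1j},\dots,U_{nj}$. Define
$$\varphi_j(t)=\pi_n(\max\{1,nF_{nj}(t)\}),\qquad \varphi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d)).$$
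Then $\hat U_i=\varphi(U_i)$. Let $\hat\mu_n$ be the empirical measure of the $\hat U_i$, and let $\varphi_\#$ denote the image of a measure under $\varphi$. We decompose
$$\alpha_n:=\hat\mu_n-C=\hat N+D,\qquad N=\mu_n-C,\quad \hat N=\varphi_\#N,\quad D=\varphi_\#C-C .$$
Put
$$\tau_h=\frac{h^d}n,\qquad B_h=\min_{m:\,h(m)=h}B(m),\qquad r_h=B_h+\tau_h,\qquad \Delta(T)=\frac1{n^2}\sum_iT(\hat U_i,\hat U_i).$$
Clearly $r_{h(m)}\lesssim\mathcal R_n(m)$. Lemma 2 gives $B_h\gtrsim h^{-4}$, so that $\tau_h/r_h\lesssim\min(1,h^{d+4}/n)$. Thus for every $a>0$ there is an $a'>0$ such that
$$h^{-a}(\tau_h/r_h)^{1/2}\lesssim n^{-a'}\quad\text{for all }h.\tag{9}$$

Let $\mathcal F_n$ consist of $c$, the functions $b_m-c$ for $m\le n$, and the functions $f_k$ of Lemma 3 for all $m'\le m\le n$. This family is nonrandom and has at most $n^{d+3}$ members.

By Lemma 4, the kernels $T(\varphi(x),y)$ and $T(\varphi(x),\varphi(y))$ lie in $L^\kappa\mathcal T_h$ whenever $T\in\mathcal T_h$. Lemma 5 is uniform over $\mathcal T_h$, so it applies to these random kernels. Together with (9), it shows that with probability tending to one, for all $h$, $T\in\mathcal T_h$ and $f\in\mathcal F_n$,
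$$|T(\hat N,\hat N)-\Delta(T)|\le n^{-a}r_h,\qquad |T(\hat N,f)|\le n^{-a}r_h^{1/2}\|f\|,$$
$$|T(\hat N,D)|\le\min\{n^{-a}r_h^{1/2},\;L^\kappa r_h^{1/2}\|D\|_h\}.$$
The first bound in the minimum comes from applying Lemma 5 with $f=c$ to both transformed kernels. The second comes from (8).

Lemma 6 gives, uniformly in $h$,
$$\|D\|_h=o_P(1)(\tau_h\wedge1)^ar_h^{1/2}.$$
Use the first bound in the minimum when $\tau_h\ge n^{-a}$, and the second otherwise. In both cases $T(\hat N,D)=o_P(r_h)$. By (8) and $\tau_h\ge1/n$, we conclude, with a smaller $a$, that
$$T(\alpha_n,\alpha_n)-\Delta(T)=o_P(r_h),\qquad T(\alpha_n,f)=o_P(1)(\tau_h\wedge1)^ar_h^{1/2}\|f\|,\tag{10}$$
uniformly in $h$, $T\in\mathcal T_h$ and $f\in\mathcal F_n$. The second bound also holds for $T(f,\alpha_n)$.

*Step 3. Proof of (3).* By (10), uniformly in $m\le n$,
$$\mathrm{ISE}(m)=B(m)+2A_m(b_m-c,\alpha_n)+G_m(\alpha_n,\alpha_n)=B(m)+\Delta(G_m)+o_P(\mathcal R_n(m)).$$
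Stirling's formula for the beta integral gives
$$m^{-d/2}G_m(x,x)\to w(x)\prod_j\{4\pi x_j(1-x_j)\}^{-1/2},$$
uniformly on compact subsets of $(0,1)^d$.

It remains to control the observations near the boundary. If all coordinates of $U_i$ lie in $[n^{-1/2},1-n^{-1/2}]$, then (16) below gives $\psi(\hat U_i)\lesssim\psi(U_i)$, and hence $m^{-d/2}G_m(\hat U_i,\hat U_i)\lesssim\psi(U_i)$. For the other observations this bound holds with an extra factor $L^\kappa$, by Lemma 4, and their proportion is $O_P(n^{-1/2})$.

By (7), the observations outside $[\varepsilon,1-\varepsilon]^d$ therefore contribute at most $\kappa\varepsilon^\theta+o_P(1)$ to $nm^{-d/2}\Delta(G_m)$, uniformly in $m$. It follows that $nm^{-d/2}\Delta(G_m)$ is uniformly $O_P(1)$, and that it tends to $V$ in probability uniformly over $L\le m\le n$. For $m<L$, Lemma 2 shows that $m^{d/2}/n=o(B(m))$ uniformly. This proves (3).

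*Step 4. Proof of (4).* We follow Stone [16] in comparing differences of the criterion with differences of the loss. Put $H_m=A_m(\hat\mu_n,\hat\mu_n)-\Delta(A_m)$. From (2),
$$\mathrm{CV}(m)-\mathrm{ISE}(m)+\|c\|^2=-2\{A_m(\alpha_n,\alpha_n)-\Delta(A_m)\}-\frac{2H_m}{n-1}-2\int b_mw\,d\alpha_n .$$
Denote the three terms on the right by (I), (II) and (III).

The term (I) is uniformly $o_P(\mathcal R_n(m))$ by (10). So is (II), because (8) and (10) give $|H_m|=O_P(1+r_{h(m)})$ uniformly, and $\min_hr_h\gtrsim n^{-4/(d+4)}$.

For (III) only differences matter. Let $m'\le m$, $h=h(m)$ and $\varrho=\mathcal R_n(m)+\mathcal R_n(m')$. Then $\|b_m-b_{m'}\|^2\lesssim\varrho$ and $\tau_h\le r_h\lesssim\varrho$. Lemma 3 with $\varepsilon=a$ and (10) give, uniformly,
$$\Big|\int(b_m-b_{m'})w\,d\alpha_n\Big|\le o_P(1)(\tau_h\wedge1)^ar_h^{1/2}\varrho^{(1-a)/2}=o_P(\varrho).$$
In view of (3), we have shown that
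$$\max_{m,m'\le n}\frac{|\mathrm{CV}(m)-\mathrm{CV}(m')-\mathrm{ISE}(m)+\mathrm{ISE}(m')|}{\mathrm{ISE}(m)+\mathrm{ISE}(m')}\xrightarrow{P}0 .$$
Take $m=\hat m$ and let $m'$ minimize the loss. Since $\mathrm{CV}(\hat m)\le\mathrm{CV}(m')$, (4) follows. ∎

**Remark 3.** We do not claim almost sure convergence. For $\gamma=0$, the proof does not cover densities that are in $L^2$ but in no $L^p$ with $p>2$.

## 3. Optimal order, asymptotic normality and tail dependence

In this section $d=2$ and points are written $(u,v)$. The leading bias coefficient in [10] is
$$b(u,v)=\partial_u\{u(1-u)\partial_uc\}+\partial_v\{v(1-v)\partial_vc\}.$$

**Corollary.** *Let $c$ be nonconstant and twice continuously differentiable on $[0,1]^2$. Then $\|b\|>0$. With $m_0=\{\|b\|^2/(2V)\}^{1/3}n^{1/3}$,*
$$\frac{\hat m}{m_0}\xrightarrow{P}1,\qquad n^{2/3}\,\mathrm{ISE}(\hat m)\xrightarrow{P}3\Big(\frac{\|b\|V}4\Big)^{2/3}.$$
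*Moreover, for $0<u,v<1$,*
$$\Big(\frac n{\hat m}\Big)^{1/2}\{c_{\hat m,n}(u,v)-c(u,v)\}\xrightarrow{d}\mathcal N\Big(\frac{b(u,v)}{\|b\|}\sqrt{\frac V2}\,;\ \sigma^2(u,v)\Big).$$

**Proof.** The density $k_m(u,\cdot)$ has mean $u+(1-2u)/(2m)$, variance $u(1-u)/m+O(m^{-2})$ and fourth central moment $O(m^{-2})$. Taylor's formula therefore gives $m(b_m-c)\to b/2$ uniformly. Hence $m^2B(m)\to\|b\|^2/4$, and this limit is positive by Lemma 2. The first two convergence statements now follow from (3) and (4) by minimizing $\|b\|^2/(4m^2)+Vm/n$.

Let $m_1=\lceil m_0\rceil$. The theorem of [10] gives $(n/m_1)^{1/2}(c_{m_1,n}-b_{m_1})(u,v)\to\mathcal N(0;\sigma^2(u,v))$ in distribution. A change of scores alters the estimator at $(u,v)$ by only $O(m/n)$. The bias expansion gives the stated mean, so we need only show that $m_1$ may be replaced by $\hat m$.

Since $C$ has continuous second derivatives on $[0,1]^2$, Stute's representation [18] applies. It states that the distribution function of $\alpha_n$ at $(s,t)$ equals that of $N$ minus
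$$\partial_1C(s,t)\{F_{n1}(s)-s\}+\partial_2C(s,t)\{F_{n2}(t)-t\},$$
up to a uniform error $O_P(n^{-3/4}L)$. Consider $m_1/2\le m\le2m_1$. Because $\sum_k|P'_{m,k}(u)|=O(m^{1/2})$, this error contributes $O_P(mn^{-3/4}L)$ to $c_{m,n}(u,v)$.

The first marginal term contributes
$$\sum_kg_m(k/m)\{F_{n1}(k/m)-k/m\}P'_{m,k}(u),\qquad g_m(s)=\int k_m(v,t)c(s,t)\,dt,$$
where the $g_m$ are uniformly bounded and Lipschitz. We have $\sum_kP'_{m,k}(u)=0$ and $\sum_k|k/m-u|^{1/2}|P'_{m,k}(u)|=O(m^{1/4})$. By (15) below, the contribution is thus $O_P(Lm^{1/4}n^{-1/2})$, uniformly in $m$. The second marginal term is treated in the same way. Hence, uniformly in this range,
$$(n/m_1)^{1/2}(c_{m,n}-b_m)(u,v)=Y_m+o_P(1),\qquad Y_m=(n/m_1)^{1/2}\int K_m((u,v),x)\,N(dx).$$

By the de Moivre–Laplace expansion, $k_m(u,\cdot)$ is within $O(m^{-1/2})$ in $L^1$ of the normal density with mean $u$ and variance $u(1-u)/m$. For $m\ne m'$ put $z=|m-m'|/m_1$. The difference of the kernels in $Y_m$ and $Y_{m'}$ then has $L^1$ norm $O(z^{1/2})$ and supremum $O(m_1)$. Rosenthal's inequality gives
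$$E|Y_m-Y_{m'}|^8=O\{z^2+(m_1/n)^3z^{1/2}\}=O(z^2).$$
The maximal inequality in [2, Theorem 10.2] yields, for $\varepsilon\le1/2$ and $t>0$,
$$P\Big(\max_{|m/m_1-1|\le\varepsilon}|Y_m-Y_{m_1}|>t\Big)=O(\varepsilon^2t^{-8}).$$
Thus $Y_{\hat m}-Y_{m_1}\to0$ in probability. ∎

A copula with a square integrable density satisfies $C(t,t)=o(t)$, by the Cauchy–Schwarz inequality. Tail dependence therefore makes the unweighted loss infinite. The unweighted criterion can still be computed, but it can be badly misleading. A related failure for kernel estimators was found by Devroye [6].

**Proposition.** *Let $C$ be a bivariate Clayton copula with parameter $\vartheta>0$. Let $\hat m^{(\gamma)}$ be the order selected with weight exponent $\gamma$, and measure the loss with exponent $1/2$. Then $\log\hat m^{(0)}/\log n\to1$ in probability, and for every $\varepsilon>0$,*
$$P\{\mathrm{ISE}(\hat m^{(0)})\ge n^{-\varepsilon}\}\to1,\qquad\text{whereas}\qquad \mathrm{ISE}(\hat m^{(1/2)})=O_P\{(\log n/n)^{1/2}\}.$$

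**Proof.** The density is
$$c(u,v)=(1+\vartheta)(uv)^{-\vartheta-1}(u^{-\vartheta}+v^{-\vartheta}-1)^{-2-1/\vartheta}.$$
With $s=\max(u,v)$, it satisfies $c+u|\partial_uc|+v|\partial_vc|\lesssim1/s$, and $c\gtrsim1/s$ when $1/2\le u/v\le2$. We claim that
$$|b_m-c|(u,v)\lesssim s^{-1}\{1+m\min(u,v)\}^{-1/2}.\tag{11}$$

To see this, let $u\le v$ and write $b_m(u,v)=Ec(X,Y)$, where $(X,Y)$ has density $K_m((u,v),\cdot)$. The average of $c$ over a cell of the $m\times m$ grid is at most $m$. By Chernoff's bound, the event $\lfloor mY\rfloor<mv/4$ therefore contributes $\lesssim(m+1/v)e^{-amv}$ to $E|c(X,Y)-c(u,v)|$. Outside this event, $X<u/4$ contributes $\lesssim v^{-1}e^{-amu}$. In the remaining case the difference is $\lesssim v^{-1}\min(1,|X-u|/u+|Y-v|/v)$. Taking expectations gives (11).

With exponent $1/2$, (11) gives $B(m)\lesssim m^{-1}\log(m+1)$. The theorem then gives the bound for $\hat m^{(1/2)}$.

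Now work with $\gamma=0$. By (11) and $b_m\le m$,
$$\Phi(m):=G_m(C,C)-2A_m(C,C)=\int(b_m^2-2b_mc)=-\int_{s>1/m}c^2+O(1).$$
Consequently $\Phi(m')-\Phi(m)\ge a\log(m/m')-\kappa$ for $m'\le m$.

Fix a small $\varepsilon>0$ and consider $m\le n^{1-\varepsilon}$, $h=h(m)$. The bounds (8), Lemmas 1 and 4, and (19) below do not use condition (1). From $c\lesssim1/s$ we get $\|C\|_h^2\lesssim L$ and $\sum_Q\rho_Qp_Q\lesssim h^2L$. Lemma 4 and Markov's inequality then show that $\|N\|_h^2$ and $\Delta(A_m)$ are uniformly $O_P(L^\kappa n^{-\varepsilon})$.

To bound $D$, split $c$ at $s=t:=n^{-1+\varepsilon/2}$. The part with $s>t$ has squared norm $\lesssim L$, so (19) applies to it. The other part has mass at most $t$. Since $\rho_Q\lesssim h^4$, it contributes $\lesssim h^2t$ to $\|D\|_h$. Hence $\|D\|_h=O_P(L^\kappa n^{-\varepsilon/4})$ uniformly.

Expanding (2) and using (8) and Lemma 4, we obtain
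$$\max_{m\le n^{1-\varepsilon}}|\mathrm{CV}(m)-\Phi(m)|\xrightarrow{P}0 .$$
With probability tending to one, the order $\lfloor n^{1-\varepsilon}\rfloor$ therefore has a smaller criterion than every order up to $n^{1-2\varepsilon}$. This proves the assertion on $\hat m^{(0)}$. The lower bound on its loss follows from (3) with exponent $1/2$. ∎

## Appendix

We use the notation of Section 2. For a polynomial $g$ and a box $Q$, let $[g]_Q$ be the supremum of $|g(z)|$ over complex vectors $z$ with $\operatorname{dist}(z_j,I_{i_j})\le|I_{i_j}|$ for all $j$.

**Lemma 1.** *Let $h=h(m)$. Then $A_m,G_m\in\kappa\mathcal T_h$, and*
$$W_Q[K_mf]_Q^2\lesssim\sum_{Q'}e^{-|i-i'|}\rho_{Q'}\Big(\int_{Q'}|f|\Big)^2.\tag{12}$$
*In particular, $\|K_mf\|^2\le\sum_QW_Q[K_mf]_Q^2\lesssim\|f\|^2$.*

**Proof.** The case $m=1$ is trivial. Let $m\ge2$, $x\in I_{i'}$, $k=\lfloor mx\rfloor$ and $y=k/(m-1)$, so that $|y-x|\le1/(m-1)$. With KL the Kullback–Leibler divergence between Bernoulli laws,
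$$P_{m-1,k}(u)=P_{m-1,k}(y)\,e^{-(m-1)\mathrm{KL}(y,u)}.$$
Stirling's formula bounds the first factor by $\kappa/(i')^*$. Jensen's inequality gives $\mathrm{KL}(y,u)\ge-2\log\cos t\ge t^2$, where $t=\arcsin\sqrt y-\arcsin\sqrt u$. Hence $k_m(u,x)\lesssim e^{-a(i-i')^2}/|I_{i'}|$ for $u$ in the closure of $I_i$.

Let $\operatorname{dist}(z,I_i)\le|I_i|$ and $s=|z|+|1-z|$. Then $s\le1+\kappa/m$. For bounded $i^*$ this follows from $|I_i|\lesssim1/m$. Otherwise it follows from $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ and the same inequality for $1-z$. Moreover,
$$|P_{m-1,k}(z)|=s^{m-1}P_{m-1,k}(|z|/s),$$
and $|z|/s$ is within $\kappa|I_i|$ of $I_i$. By (6),
$$|k_m(z,x)|\lesssim e^{-2|i-i'|}/|I_i|.\tag{13}$$
Taking products and applying the Cauchy–Schwarz inequality gives (12). By Cauchy's estimate, the bound in (13) also holds for $|I_i||\partial_uk_m(u,x)|$ with $u\in I_i$.

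Next, $P_{m-1,k-1}-P_{m-1,k}=P'_{m,k}/m$, and the ratios $P'_{m,k}/P_{m,k}$ and $P''_{m,k}/P_{m,k}$ are polynomials in $k$ of degrees one and two. So the step functions $k_m(u,\cdot)$ and $\partial_uk_m(u,\cdot)$ have at most three monotone pieces. On $I_{i'}$, each is therefore a combination of interval indicators whose absolute coefficients sum to at most a constant times its supremum there.

Write $w_1(x)k_m(x,y)$ as its value at the left endpoint of $I_i$ plus the integral of its derivative in $x$. By (5) and (13), this gives a representation on $I_i\times I_{i'}$ with total variation $\lesssim\rho_ie^{-2|i-i'|}$. For the factors of $G_m$, integration over $u$ gives total variation $\lesssim\sum_l\rho_le^{-2|l-i|-2|l-i'|}$. Both bounds are of the required form. ∎

**Lemma 2.** *Under the conditions of the theorem, $B(m)\to0$ and $\inf_mm^2B(m)>0$.*

**Proof.** The operators $K_m$ are uniformly bounded by Lemma 1, and $K_mf\to f$ uniformly for continuous $f$. This gives the first assertion.

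For the second we use the duality argument familiar from saturation theorems. Since $c$ is not constant, there is a nonconstant product $e$ of shifted Legendre polynomials, of degrees $k_1,\dots,k_d$, with $\int ce\ne0$. The density $k_m(\cdot,t)$ is a beta density with mean $(\lfloor mt\rfloor+1)/(m+1)$. Taylor's formula gives, uniformly in $x$,
$$m\Big\{\int K_m(u,x)e(u)\,du-e(x)\Big\}=\sum_j\Big\{(1-x_j-\langle mx_j\rangle)\partial_je(x)+\tfrac12x_j(1-x_j)\partial_j^2e(x)\Big\}+o(1),$$
where $\langle\cdot\rangle$ is the fractional part. When integrated against an integrable function, $\langle mx_j\rangle$ may be replaced by $1/2$ in the limit. Legendre's differential equation then gives
$$m\int(b_m-c)e\to-\tfrac12\sum_jk_j(k_j+1)\int ce\ne0 .$$
Since $\int e^2/w<\infty$, we obtain $\liminf m^2B(m)>0$.

Finally, suppose that $B(m)=0$ for some $m$. Then $c$ is a polynomial and equality holds in $\int(K_mc)^2\le\int K_m(c^2)=\int c^2$. The kernel is positive in the interior, so $c$ is constant, a contradiction. ∎

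**Lemma 3.** *Let $\|c\|<\infty$, $m'\le m\le n$ and $g=b_m-b_{m'}$. There are at most $n^d$ nonrandom pairs $(T_k,f_k)$, with $T_k\in\mathcal T_{h(m)}$, such that for every signed measure $\alpha$ on $[0,1)^d$ and every fixed $0<\varepsilon<1$,*
$$\int gw\,d\alpha=\sum_kT_k(\alpha,f_k),\qquad\sum_k\|f_k\|\lesssim\|g\|^{1-\varepsilon}.$$

**Proof.** For $k\in\{0,\dots,m-1\}^d$ put $|k|=\max_jk_j$. Let $e_{Q,k}$ be the product Legendre polynomial of degree $k$ on $Q$, normalized in unweighted $L^2(Q)$ and extended by zero. Then
$$g=\sum_kg_k,\qquad g_k=\sum_Qg_{Q,k}e_{Q,k},\qquad g_{Q,k}=\int g\,e_{Q,k}.$$
A normalized Legendre polynomial of degree $l$ on $I_i$ is bounded by $\{(2l+1)/|I_i|\}^{1/2}$ and has at most $l+1$ monotone pieces. Hence
$$w(x)\sum_Qe_{Q,k}(x)e_{Q,k}(y)=\kappa(1+|k|)^{3d}\,T_k(x,y)$$
with $T_k\in\mathcal T_{h(m)}$. The required identity holds with $f_k=\kappa(1+|k|)^{3d}g_k$.

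The supremum bound and (8) give $\|g_k\|\lesssim(1+|k|)^{d/2}\|g\|$. For a second bound, note that $e_{Q,k}$ is orthogonal to all polynomials of degree less than $|k|$ in each variable. Expanding $g$ about the center of $Q$ and using Cauchy's estimates, we get $|g_{Q,k}|\lesssim2^{-|k|}[g]_Q|Q|^{1/2}$.

Lemma 1 gives $\sum_QW_Q[g]_Q^2\lesssim1$. For the term $b_{m'}$ we use here that refining the partition cannot increase such a sum. Therefore
$$\|g_k\|\lesssim\min\{(1+|k|)^{d/2}\|g\|,\,2^{-|k|}\}\le(1+|k|)^{d/2}2^{-\varepsilon|k|}\|g\|^{1-\varepsilon}.\tag{14}$$
Summing over $k$ completes the proof. ∎

**Lemma 4.** *For every copula, the following hold with probability tending to one, simultaneously for all $h$.*

(i) *$|N|_Q^2\lesssim L^2n^{-1}(\mu_n+C)(Q)$ for every box $Q$.*

(ii) *For every $T\in\mathcal T_h$, the kernels $T(\varphi(x),y)$ and $T(\varphi(x),\varphi(y))$ belong to $L^\kappa\mathcal T_h$.*

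**Proof.** Put $\Pi=n\mu_n$ and $M=\Pi-nC$. With probability at least $1-n^{-2}$,
$$|M(S)|\le\kappa L\{1+nC(S)\}^{1/2}\quad\text{for all rectangles }S.\tag{15}$$
For rectangles on the grid of mesh $1/n$, this follows from Bernstein's inequality and a union bound. Every other rectangle lies between two grid rectangles whose $C$-measures differ by at most $2d/n$. The same argument proves (15) when $\Pi$ is a Poisson process with intensity $nC$.

Assertion (i) follows from (15) if $\Pi(Q)\ge1$ or $np_Q\ge1$. Otherwise $|M|_Q^2\le(np_Q)^2\le np_Q$.

Applied to the marginals, (15) gives
$$|\varphi_j(t)-t|\lesssim L\{\sqrt{t(1-t)/n}+1/n\}\lesssim L|I_i|\qquad(t\in I_i).\tag{16}$$
By (6), $\varphi_j$ changes the index of a point by at most $\kappa L$. Since $\varphi_j$ is nondecreasing and right-continuous, the inverse image of an interval is an interval. Substitute these inverse images in the representation of an admissible function, and split them along the partition. By (5), the total variation bounds increase by at most a power of $L$. This proves (ii). ∎

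**Lemma 5.** *Assume condition (1). Let $\mathcal F_n$ be a nonrandom family of at most $n^{d+3}$ functions with finite norm. With probability tending to one, simultaneously for all $h$, $T\in\mathcal T_h$ and $f\in\mathcal F_n$, we have $\|N\|_h^2\lesssim L^2\tau_h$ and*
$$\Big|T(N,N)-\frac1{n^2}\sum_iT(U_i,U_i)\Big|\le L^\kappa h^{-a}\tau_h,\qquad |T(N,f)|\le L^\kappa h^{-a}\tau_h^{1/2}\|f\|.$$

**Proof.** By Lemma 4 and (7), every union $F$ of boxes satisfies
$$\|1_FN\|_h^2+\frac1{n^2}\sum_{U_i\in F}|T(U_i,U_i)|\lesssim L^2\tau_h\{(\mu_n+C)(F)\}^\theta.\tag{17}$$
Taking the whole cube gives the first assertion.

*Removing exceptional boxes.* Let $\beta=1/(16d)$. Call $Q$ *good* if $i_j^*\ge h^{1-\beta}$ for all $j$ and $p_Q\le h^{-d+1/8}$.

The boxes that violate the first requirement have total $C$-measure $\lesssim h^{-2\beta}$, because the marginals are uniform. On all other boxes, $h^{d-1/16}\lesssim\rho_Q\lesssim h^{d+1/16}$. Since $\sum_Q\rho_Qp_Q^2\lesssim\|c\|^2$, those among them that violate the second requirement have total measure $\lesssim h^{-1/16}$.

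Thus the union $F$ of the boxes that are not good has $C(F)\lesssim h^{-2\beta}$. By Hoeffding's inequality, $\mu_n(F)$ obeys the same bound for all $h$, with probability tending to one. In view of (8) and (17), we may restrict $N$ and the diagonal sum to good boxes. On these boxes,
$$\rho_Q\lesssim h^{d+1/16},\qquad\rho_Qp_Q\lesssim h^{3/16}.\tag{18}$$

*Reduction to finitely many kernels.* An admissible function is a mixture, with bounded total mass, of functions
$$\sum_i\epsilon_i(\rho_i\rho_{i+l})^{1/2}1_{J_i}(x)1_{J_i'}(y),\qquad \epsilon_i=\pm1,\quad J_i\subset I_i,\quad J_i'\subset I_{i+l}.$$
To see this, give the offset $l$ the weight $(1+|l|)^{-2}$. Draw the signs and intervals independently for each $i$ from the rescaled measures $\lambda_{i,i+l}$, assigning any missing mass to empty intervals.

Taking products over the coordinates, it suffices to bound
$$Z=\frac1{n^2}\sum_Q\epsilon_Q(\rho_Q\rho_{Q'})^{1/2}\{M(S_Q)M(S_Q')-\Pi(S_Q\cap S_Q')\}$$
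and
$$Z_f=\frac1n\sum_Q\epsilon_Q(\rho_Q\rho_{Q'})^{1/2}M(S_Q)\int_{S_Q'}f .$$
Here $Q'$ is obtained from $Q$ by a fixed shift of the index, and $S_Q\subset Q$, $S_Q'\subset Q'$. In $Z$ both boxes are good, and in $Z_f$ the box $Q$ is good. All the rectangles and signs are determined by the shift, $4dh$ endpoints and $dh$ signs. This is the same count that bounds the cut norm of a random array.

With probability tending to one, distinct observations differ by more than $n^{-3}$ in every coordinate. Take a grid of mesh $n^{-\kappa}$ and add the partition points. Each endpoint can then be moved to an adjacent grid point without changing any count. This changes $M(S_Q)$ by $O(n^{1-\kappa})$ and $\int_{S_Q'}f$ by $O(n^{-\kappa(1-\gamma)/2}\|f\|)$. The remaining factors in $Z$ and $Z_f/\|f\|$ are bounded by fixed powers of $n$, so these changes are negligible for large $\kappa$. There remain at most $\exp(\kappa hL)$ sums to consider, including the choice of $f$.

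*Concentration.* Let $\Pi$ first be a Poisson process with intensity $nC$. Then $M(S)M(S')-\Pi(S\cap S')$ has mean zero and variance
$$n^2\{C(S)C(S')+C(S\cap S')^2\}\le2n^2C(S)C(S').$$
The pairs $\{Q,Q'\}$ can be divided into two classes, each consisting of disjoint pairs. Within a class the summands of $Z$ are independent.

By (18), the variances of the summands of $n^2Z$ add up to at most $\kappa n^2h^{d+3/8}$. On the event (15), each summand is bounded in absolute value by $\kappa L^2(h^{d+1/16}+nh^{3/16})$. Truncate the summands at this level. Since (15) fails with probability at most $n^{-2}$, the Cauchy–Schwarz inequality shows that truncation changes the sum of their means by $O(h^{d+3/16})$.

Apply Bernstein's inequality to the truncated sums, with exponent a large multiple of $hL$, and take a union bound. Outside an event of probability $O(n^{-2})$, all the sums satisfy
$$|Z|\lesssim L^3\Big(\frac{h^{(d+1)/2+3/16}}n+\frac{h^{d+17/16}}{n^2}+\frac{h^{19/16}}n\Big)\lesssim L^3h^{-1/4}\tau_h .$$
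The last step uses $d\ge2$ and $h^2\le4n$.

The summands of $Z_f$ are independent and centered. Truncate each $M(S_Q)$ at $\kappa L(1+np_Q)^{1/2}$. By (8) and (18), the squares of the resulting bounds on the summands add up to at most
$$\kappa L^2\Big(\frac{h^{d+1/16}}{n^2}+\frac{h^{3/16}}n\Big)\|f\|^2,$$
and the mean changes by $O(n^{-3/2}h^{d/2+3/32}\|f\|)$. Hoeffding's inequality with the same exponent gives $|Z_f|\lesssim L^2h^{-1/4}\tau_h^{1/2}\|f\|$ for all the sums, again outside an event of probability $O(n^{-2})$.

Conditioning the Poisson process to have $n$ points gives the original sample and multiplies failure probabilities by $O(\sqrt n)$. There are $O(L)$ values of $h$, and the lemma follows. ∎

**Lemma 6.** *Under the conditions of the theorem, there is an $a>0$ such that*
$$\max_h\frac{\|D\|_h}{(\tau_h\wedge1)^a\,r_h^{1/2}}\xrightarrow{P}0 .$$

**Proof.** For nonrandom $f$, let $\mathcal Df=\varphi_\#f-f$ as a measure, so that $D=\mathcal Dc$. Put $\chi=(1-\gamma)/2$. We first show that, for every copula,
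$$E\|\mathcal Df\|_h^2\lesssim(h^2/n)^\chi\|f\|^2,\tag{19}$$
and that, for smooth $f$,
$$E\|\mathcal Df\|_h^2\lesssim\frac{h^2}n\Gamma(f),\qquad\Gamma(f)=\sum_j\sum_Q\Big\{|I_{i_j}|^2\|1_Q\partial_jf\|^2+\frac{W_Q}{i_j^*}\sup_Qf^2\Big\}.\tag{20}$$

*Displacements.* We have $\varphi_j^{-1}[s,t)=[s+\delta_j(s),t+\delta_j(t))$. Here $s+\delta_j(s)$ is a uniform order statistic $U_{(r)}$ with a nonrandom index satisfying $|r-ns|\le2$, where $U_{(0)}=0$ and $U_{(n+1)}=1$.

Over $k+1$ consecutive indices, the oscillation of $U_{(r)}-r/(n+1)$ has $L^q$ norm $\lesssim\sqrt k/n$ for each fixed $q$. This follows from Doob's inequality, on writing the order statistics as partial sums of exponential variables divided by their total and using that the ratios are independent of the total.

Let $\eta_Q$ be the smallest number such that, for every $j$ and all $s,t$ in the closure of $I_{i_j}$,
$$|\delta_j(s)|\le\eta_Q|I_{i_j}|,\qquad|\delta_j(t)-\delta_j(s)|\le\eta_Q|I_{i_j}|(i_j^*)^{-1/2}.$$
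Apply the oscillation bound with $k\asymp n(i_j^*/h)^2$, starting from the nearer end of $[0,1]$, and with $k\asymp n|I_{i_j}|$. This gives $E\eta_Q^q\lesssim(h^2/n)^{q/2}$ for every fixed $q>0$.

Let $Q^+$ be the union of the boxes whose indices differ from those of $Q$ by at most $\kappa(1+\eta_Q)$ in each coordinate. By (6), it contains $\varphi^{-1}S$ for every rectangle $S\subset Q$. The indicator of $Q'\subset Q^+$ is $\lesssim\{(1+\eta_Q)/(1+|i-i'|)\}^{d+1}$. Hence, for nonrandom $x_Q\ge0$,
$$E\sum_Q\eta_Q^q(1+\eta_Q)^\kappa\sum_{Q'\subset Q^+}x_{Q'}\lesssim(h^2/n)^{q/2}\sum_Qx_Q.\tag{21}$$

The symmetric difference of $S$ and $\varphi^{-1}S$ is covered by $2d$ slabs in $Q^+$, each of relative thickness at most $\eta_Q$. By (5) and the Cauchy–Schwarz inequality,
$$\rho_Q|\mathcal Df|_Q^2\lesssim\eta_Q^{1-\gamma}(1+\eta_Q)^\kappa\|f1_{Q^+}\|^2 .$$
With (21), this proves (19).

For (20), move the endpoints of $S=\prod_j[s_j,t_j)$ linearly to those of $\varphi^{-1}S$. Call the intermediate rectangles $S_\lambda$, $0\le\lambda\le1$, and let $S_{\lambda,j}$ be the upper face in direction $j$. Then
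$$\frac d{d\lambda}\int_{S_\lambda}f=\sum_j\Big[\delta_j(s_j)\int_{S_\lambda}\partial_jf+\{\delta_j(t_j)-\delta_j(s_j)\}\int_{S_{\lambda,j}}f\Big].$$
It follows that
$$|\mathcal Df|_Q\lesssim\eta_Q(1+\eta_Q)^{d-1}\sum_j\Big\{|I_{i_j}|\int_{Q^+}|\partial_jf|+\frac{|Q|}{(i_j^*)^{1/2}}\sup_{Q^+}|f|\Big\}.$$
Now (5), (8) and (21) give (20).

Choose $m$ with $h(m)=h$ and $B(m)=B_h$. Writing $c=(c-b_m)+b_m$, we obtain
$$E\|D\|_h^2\lesssim(h^2/n)^\chi B_h+(h^2/n)\,\Gamma(b_m).\tag{22}$$
Lemma 1 and Cauchy's estimate give $\Gamma(K_mf)\lesssim\|f\|^2$.

*The case $d\ge3$.* Here $h^2/n\le\tau_h/h$. Since $B_h$ is bounded and $\tau_h\wedge1\le hn^{-1/d}$, (22) and (9) give
$$E\|D\|_h^2/r_h\lesssim h^{-\chi}(\tau_h\wedge1)^\chi+h^{-1}\tau_h/r_h\lesssim n^{-a'}$$
for some $a'>0$. As $\tau_h\ge1/n$, summation over $h$ proves the lemma for $2a<a'$.

*The case $d=2$.* Now $h^2/n=\tau_h$, so we must show that $\Gamma(b_m)$ is small. Put $\beta=\theta/2$, and let $F$ be the union of the boxes with $\min_ji_j^*\le h^\beta$.

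We first bound $\|b_m1_F\|^2$ by means of (12). If the index of $Q'$ satisfies $\min_j(i'_j)^*\le2h^\beta$, uniformity of the marginals gives $p_{Q'}\lesssim h^{\beta-2}$. By (7),
$$\rho_{Q'}p_{Q'}^2\lesssim h^\beta\int_{Q'}\psi\,dC .$$
These boxes have total $C$-measure $\lesssim h^{2\beta-2}$, so they contribute $\lesssim h^{\beta-(2-2\beta)\theta}\le h^{-2\beta}$. The other boxes are at index distance at least $h^\beta$ from $F$ and contribute $\lesssim\exp(-h^\beta/2)$. Therefore
$$\|c1_F\|\le B_h^{1/2}+\|b_m1_F\|\lesssim B_h^{1/2}+h^{-\beta}.\tag{23}$$

Let $c^\circ=c-c1_F$ and $f=K_mc^\circ$. Since $c^\circ$ vanishes on $F$, (12) gives
$$\sum_Q\frac{W_Q}{i_j^*}[f]_Q^2\lesssim h^{-\beta}.$$
This bounds the supremum terms in $\Gamma(f)$, and also the derivative terms with $i_j^*=1$.

For the remaining derivative terms, note that under $K_m(u,x)\,dx$ the score $\partial_{u_j}\log K_m(u,x)$ has mean zero and variance $(m-1)/\{u_j(1-u_j)\}$. On boxes with $i_j^*\ge2$, the Cauchy–Schwarz inequality thus gives
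$$|I_{i_j}|^2(\partial_jf)^2\lesssim K_m\{(c^\circ)^2\}-f^2,$$
and the right side is nonnegative everywhere.

The function $w_1$ is concave, and the mean of $k_m(\cdot,t)$ is within $1/m$ of $t$. By Jensen's inequality,
$$\int K_m(u,x)w(u)\,du\le(1+\kappa h^{-2\beta})\,w(x)\qquad(x\notin F).$$
Consequently,
$$\int\big[K_m\{(c^\circ)^2\}-f^2\big]w\le\kappa h^{-2\beta}+\|c^\circ\|^2-\|f\|^2\lesssim h^{-2\beta}+\|c^\circ-f\|.$$
By (23) and Lemma 1, the last expression is $\lesssim B_h^{1/2}+h^{-\beta}$. Also $\Gamma(b_m-f)\lesssim\|c1_F\|^2$. Altogether,
$$\Gamma(b_m)\lesssim B_h^{1/2}+h^{-\beta}.$$

Insert this in (22), and use (9), $\tau_h\le4$ and $\chi\le1/2$. For some $a'>0$ we obtain
$$E\|D\|_h^2/r_h\lesssim\tau_h^\chi(B_h/r_h)^{1/2}+n^{-a'}.$$
Choose $2a<\min(\chi,a')$, divide by $(\tau_h\wedge1)^{2a}$ and sum over $h$. The second term contributes $O(Ln^{2a-a'})=o(1)$. In the first term, the values of $h$ with $\tau_h\le\varepsilon$ contribute $O(\varepsilon^{\chi-2a})$, because the $\tau_h$ form a geometric sequence. For fixed $\varepsilon$ there are boundedly many other values, and for these $B_h/r_h\to0$ by Lemma 2. The sum therefore tends to zero, and Markov's inequality completes the proof. ∎
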